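# Bias-to-Variance Conversion in Locally Adaptive Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether removing a forecaster's bias by online multi-objective learning makes it more accurate. For the locally adaptive multiaccuracy method of Kaur, Gibbs and Jordan (2026), the known guarantee is that the squared error gets essentially no worse. We prove that on every window of every data sequence, the method improves on its baseline by an explicit fraction of the squared bias, up to a vanishing error. At the recommended tuning for windows of width $\tau$, this fraction has order $1/\log\tau$. We then show that $1/\log\tau$ is the true order on i.i.d. data, for any finite function class, under mild conditions on the labels and the baseline. The method behaves as constant-step gradient descent and raises its own step until nearly all the removed bias has become variance. For $k$ disjoint groups with a groupwise constant baseline, we find the retained fraction exactly. Under the default step rule it is asymptotic to $2/((2k+1)\log\tau)$ for every label distribution whose variance exceeds the squared bias.

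## 1 Introduction

Deployed forecasters are often biased on subpopulations, and their biases change over time. Online multi-objective learning offers a repair that needs no distributional assumptions. Each requirement becomes an objective, an online learner weights the objectives, and the forecast is a minimax response to the weights.

Kaur, Gibbs and Jordan (2026) learn the weights by Fixed Share. Their forecasts are multiaccurate on every window of width $\tau$, and their squared error on each window exceeds the baseline's by at most a vanishing amount. In the batch setting one gets more: subtracting a bias $b$ lowers the squared error by $b^2$. How much of that improvement does the online method deliver?

We show that the answer is governed by $\gamma/\eta^2$, where $\gamma$ is the sharing rate and $\eta$ the learning rate. We prove a lower bound on the improvement for arbitrary sequences (Theorem 1). We identify the limiting dynamics on i.i.d. data (Theorem 2) and deduce a matching upper bound (Theorem 3). For disjoint groups we obtain the exact constant (Theorem 4), including under the data-dependent step used in their experiments (Corollary 1).

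### 1.1 Peek at results

Let the labels be fair coin flips, let the baseline always predict $0.3$, and ask only for marginal unbiasedness. Theorems 3 and 4 and Corollary 1 give the following asymptotics.

| Forecaster | Mean of forecasts | Standard deviation of forecasts | Reduction in squared error |
|---|---|---|---|
| Best constant correction | $0.5$ | $0$ | $0.04$ |
| Hedge | $0.5$ | $0.2$ | $\to0$ |
| Fixed Share, default tuning | $0.5$ | $0.2$ | $\sim 0.04\cdot\frac{2}{3\log\tau}$ |
| Fixed Share, $\gamma=\frac32\eta^2$ | $0.5$ | $\approx0.067$ | $\approx0.035$ |

With either standard tuning, a bias of $0.2$ becomes noise of standard deviation $0.2$. In the limit, the forecasts are as far from the truth as the baseline was.

### 1.2 Related work

The method combines the framework of Lee et al. (2022) with Fixed Share (Herbster and Warmuth, 1998). Its target is multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2019). Our Lemma 1 is the usual Fixed Share calculation (see Cesa-Bianchi et al., 2012) with one term kept that is normally discarded.

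Other algorithms are known to obtain the full improvement. Noarov and Roth (2026) enforce self-orthogonality together with multiaccuracy and compete with the span of the class on every interval. Hu et al. (2026) determine the optimal trade-off between calibration and excess loss over a baseline. Our question is what happens when the accuracy objective only asks to match the baseline.

Angelopoulos et al. (2025) debias forecasts by constant-step gradient descent, and Lee et al. (2026) relate that framework to approachability by black-box reductions. Theorem 2 shows that the unmodified multi-objective method turns into such a descent, and it identifies the step selected. The excess error of constant-step least squares is classical (Widrow et al., 1976), as is averaging by occupation measures (Kurtz, 1992).

In zero-sum games, discretization and sampling noise can prevent multiplicative weights from converging (Bailey and Piliouras, 2018; Muthukumar et al., 2020), while mutation is stabilizing (Abe et al., 2022). We use the relative entropy potential from that literature. We know of no earlier result that quantifies these effects on forecast accuracy.

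### 1.3 Preliminaries

Labels and forecasts lie in $[0,1]$. Fix $k$ test functions with values in $[0,1]$. On round $t$ the learner sees their values $\phi_t\in[0,1]^k$ and a baseline forecast $\tilde p_t\in[0,1]$. It then predicts $p_t$ and observes $y_t$. We write $x_t=(\phi_t,\tilde p_t)$, and $\operatorname{avg}_I$ denotes the average over an interval $I\subseteq[T]$.

**Definition 1 (Gain).** The correction is $u_t=p_t-\tilde p_t$, the residual is $r_t=y_t-p_t$, and the gain is
$$g_t=(y_t-\tilde p_t)^2-(y_t-p_t)^2=u_t^2+2u_tr_t .$$

There are $n=2k+1$ objectives: $\ell_{j\pm}=\pm\phi_jr$ for multiaccuracy and $\ell_0=-g$ for prediction error. Theorem 1 allows arbitrary data. The later results use the following condition.

**Assumption 1.** The pairs $(x_t,y_t)$ are i.i.d. with a fixed law $P$. The matrix $\Sigma=\mathbb E[\phi\phi^\top]$ is nonsingular, $\operatorname{Var}(y\mid x)>0$ almost surely, and $b=\mathbb E[\phi(y-\tilde p)]\ne0$.

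Put $\mu(x)=\mathbb E[y\mid x]$ and $R_{\rm base}=\mathbb E(y-\tilde p)^2$. We compare
$$G=R_{\rm base}-\min_{\beta\in\mathbb R^k}\mathbb E(y-\tilde p-\beta\cdot\phi)^2=b^\top\Sigma^{-1}b
\qquad\text{and}\qquad \Gamma=\frac1T\sum_{t=1}^T\mathbb E g_t .$$
These are the gains of the best linear correction and of the algorithm.

## 2 Methods

### 2.1 Locally adaptive multiaccuracy

We study Algorithm 3 of Kaur et al. with squared loss. It starts from uniform weights $q^{(1)}$ on the objectives. On round $t$ it chooses the $p_t\in[0,1]$ that minimizes $\max_{y\in[0,1]}q^{(t)}\cdot\ell$, and then updates
$$q_i^{(t+1)}=(1-\gamma)\frac{q_i^{(t)}e^{\eta_t\ell_i^{(t)}}}{Z_t}+\frac\gamma n,\qquad Z_t=\sum_iq_i^{(t)}e^{\eta_t\ell_i^{(t)}} .\tag{1}$$
Let $v_t=\sum_iq_i^{(t)}(\ell_i^{(t)})^2$. Their paper uses three tunings.

- **Hedge:** $\gamma=0$ and $\eta_t=\eta\asymp T^{-1/2}$.
- **Fixed step:** $\gamma=1/(2\tau)$ and $\eta_t=\eta\asymp\sqrt{\log(n\tau)/\tau}$.
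- **Self-tuned step (their default):** $\gamma=1/(2\tau)$ and
$$\eta_t=\sqrt{\frac{\Lambda}{v_{t-\tau+1}+\dots+v_t}},\qquad \Lambda=\log(2n\tau)+1 .\tag{2}$$

We initialize (2) by setting $v_t=1$ for $t\le0$.

### 2.2 The implicit gradient step

Write $s=q_0$ and $w_j=q_{j+}-q_{j-}$, and define
$$W_t=\frac{k\,w_t}{\eta_{t-1}},\qquad z_t=\frac{2k\,s_t}{\eta_{t-1}},\qquad \lambda_t=\frac{2k\gamma}{n\eta_{t-1}^2}.$$
Lemma 2 shows that $p_t$ is $\tilde p_t+W_t\cdot\phi_t/z_t$, clipped to $[0,1]$. Informally, if each $q_{j\pm}$ is near $1/(2k)$, then (1) reads
$$W_{t+1}\approx W_t+\phi_tr_t,\qquad z_{t+1}\approx z_t+\eta_t(\lambda_t-z_tg_t).$$
So the coefficient vector $W/z$ takes gradient steps of size $1/z$, and $z$ moves slowly. While the gain exceeds $\lambda/z$, the step grows and the forecasts become noisier. The following definition describes the dynamics with $z$ frozen.

**Definition 2 (Equilibrium).** For $z\ge0$, a *$z$-equilibrium* is a random tuple $(W,x,y,p)$ such that:

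1. $(x,y)\sim P$ is independent of $W$, and $y$ is independent of $(W,p)$ given $x$;
2. $p$ maximizes $2(W\cdot\phi)p-z(p-\tilde p)^2$ over $[0,1]$;
3. $W+\phi(y-p)$ has the same law as $W$.

Its gain is $\mathbb Eg$.

For $z>0$, this is a stationary law of gradient descent with step $1/z$ and clipped forecasts. The case $z=0$ corresponds to an infinite step.

## 3 Theory

Proofs are in Appendix A.

### 3.1 Arbitrary sequences

Take a constant step $\eta\le1$ and $0<\gamma\le1/2$. For an interval $I$, put
$$A_I=\frac{(1+\eta)\eta^2}{2}\operatorname{avg}_Iv+\gamma^2+\frac{1+\log(n/\gamma)}{|I|},\qquad \varepsilon_I=\frac{A_I+\gamma}{\eta}.$$
The first lemma says that an objective can keep a small weight only if it is met with room to spare.

**Lemma 1.** For every objective $i$ and every interval $I$,
$$\operatorname{avg}_I\ell_i+\frac{\gamma}{n\eta}\operatorname{avg}_I\frac1{q_i}\le\operatorname{avg}_I(q\cdot\ell)+\varepsilon_I .$$

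The second computes the learner's response.

**Lemma 2.** Let $a=w\cdot\phi/(2s)$. The minimax forecast is $\tilde p+a$ clipped to $[0,1]$. For every label, $(a-u)r\le0$ and
$$q\cdot\ell=-s\big(u^2+2|a-u||r|\big).$$

Together they give a strict improvement over a biased baseline.

**Theorem 1.** For every data sequence, every interval $I$, and every $\beta\in\mathbb R^k$ with $|\beta\cdot\phi_t|\le1$ on $I$,
$$\operatorname{avg}_Ig\ \ge\ \frac{\gamma}{\gamma+nA_I}\Big(\operatorname{avg}_I\big[(\beta\cdot\phi)(y-\tilde p)\big]-\|\beta\|_1\varepsilon_I\Big)_+^2-\varepsilon_I .$$

For the best signed coordinate vector $\beta$, the inner average is the baseline's multiaccuracy error on $I$. Dropping the squared term recovers the prediction error guarantee of Kaur et al.

With their fixed step and $|I|=\tau$, the leading factor is $\Omega(1/(n\log(n\tau)))$. If instead $\gamma=Kn\log(n\tau)/\tau$, the factor is $1-O(1/K)$ for large $\tau$, and $\varepsilon_I=O(Kn\sqrt{\log(n\tau)/\tau})$.

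### 3.2 Independent data

We consider runs indexed by a scale $\eta\to0$, with $k$ and $P$ fixed. The step $\eta_t$ may depend on the first $t$ rounds. Probabilities refer to a round $t$ drawn uniformly from $[T]$, and $\langle X\rangle=T^{-1}\sum_t\mathbb EX_t$.

**Assumption 2.** There is a constant $C_0$ such that $T\ge1/(C_0\eta^2)$ and one of the following holds.

- **(FS)** $\eta^2/(C_0\log(1/\eta))\le\gamma\le C_0\eta^2$, and the steps satisfy $\eta\le\eta_t\le C_0\eta$ and $|\eta_t-\eta_{t-1}|\le C_0\eta^3$.
- **(H)** $\gamma=0$, $\eta_t=\eta$, and $T\le C_0/\eta^2$.

Moreover, $\lambda_t$ converges in probability to a constant $\lambda$.

Hedge satisfies this with $\lambda=0$. So does the fixed-step tuning for any $T\ge\tau$. We write $\bar\lambda=\langle\lambda_t\rangle$, so that $\bar\lambda\asymp\gamma/\eta^2$.

**Theorem 2.** Under Assumptions 1 and 2, the laws of $(z_t,W_t,x_t,y_t,p_t)$ are tight, and every limit point is a mixture over $z$ of $z$-equilibria. Almost every component with $z>0$ has gain exactly $\lambda/z$. If $\lambda>0$, then $z>0$ almost surely.

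Noise can cancel the gain only if extreme forecasts are worse than the baseline. Let $R_{\rm ext}$ be the infimum of $\mathbb E(y-p)^2$ over randomized forecasts $p\in\{0,1\}$ that are independent of $y$ given $x$ and satisfy $\mathbb E[\phi(y-p)]=0$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

(a) Under (FS), $\Gamma\ge(1-o(1))\,\dfrac{\bar\lambda}{\lambda+k}\,G$.

(b) Suppose $R_{\rm base}<R_{\rm ext}$ and one of the following holds:

- $\phi\neq0$ almost surely and $y$ is atomless given $x$;
- the test functions are the indicators of a partition and $y$ is binary.

Then $\Gamma=\Theta(\gamma/\eta^2)$ under (FS), and $\Gamma\to0$ under (H). In particular, the fixed-step tuning has $\Gamma=\Theta(1/\log\tau)$.

The condition $R_{\rm base}<R_{\rm ext}$ holds whenever $\mathbb E(\tilde p-\mu)^2<\mathbb E\min(\mu,1-\mu)^2$. That is, it suffices that the baseline be closer to the truth, in mean square, than the nearer of $0$ and $1$.

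The threshold cannot be raised in general. For $\phi\equiv1$, a constant baseline and binary labels, $R_{\rm ext}=2\mu(1-\mu)$. Every asymptotically unbiased forecaster then has risk at most $R_{\rm ext}+o(1)$.

## 4 Applications to Disjoint Groups and Self-Tuned Steps

### 4.1 Disjoint groups

Let $\sigma^2=\mathbb E\operatorname{Var}(y\mid x)$ and $V=\langle v\rangle$.

**Theorem 4.** Suppose Assumptions 1 and 2 hold, the test functions are the indicators of a partition, the baseline is constant on each group, and $G<\sigma^2$. Then $z_t$ converges in probability to the unique root $z_*>1$ of
$$G=\frac{\sigma^2}{2z_*-1}+\frac{\lambda}{z_*}.\tag{3}$$
The first term on the right is the limiting within-group variance of the forecasts, and the second is the limiting gain. Under (FS),
$$\frac\Gamma G=\frac{1+o(1)}{1+kV/(2\bar\lambda)} .\tag{4}$$

For a constant step, the denominator in (4) is $1+n\eta^2V/(4\gamma)$. On long intervals, the factor in Theorem 1 is asymptotic to $1/(1+n\eta^2V/(2\gamma))$. Taking $k=1$ shows that this factor is sharp to within a factor of two.

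### 4.2 Self-tuned steps

Rule (2) makes $\lambda_t$ proportional to a moving average of $v_t$, so the distribution cancels from (4).

**Corollary 1.** Suppose Assumption 1 holds. Run the self-tuned method with $\tau\to\infty$ and $\tau\le T\le e^{\sqrt\tau}$. If $P$ is as in Theorem 3(b), then $\Gamma=\Theta(1/\log\tau)$. If $P$ is as in Theorem 4 and $T/\tau\to\infty$, then
$$\frac\Gamma G=\frac{1+o(1)}{1+n\Lambda/2}\sim\frac{2}{(2k+1)\log\tau}.$$

## 5 Discussion

Sharing was introduced into this method to follow distribution shifts. It also determines how much accuracy debiasing yields when there is no shift, because it holds up the weight of an accuracy objective that is already satisfied. Tuning for the worst-case bound sends $\gamma/\eta^2$ to zero and loses almost all of the improvement. Taking $\gamma$ to be a large multiple of $n\eta^2$ keeps most of it, with the same rate in $\tau$. The known alternative is to change the objectives, as Noarov and Roth (2026) do.

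Our results concern squared loss. The upper bounds are asymptotic and assume independent data, so they do not rule out larger gains on persistent series such as electricity load. The exact constant for overlapping groups remains open.

## References

- K. Abe, M. Sakamoto and A. Iwasaki (2022). Mutation-driven follow the regularized leader for last-iterate convergence in zero-sum games. *UAI*.
- A. N. Angelopoulos, M. I. Jordan and R. J. Tibshirani (2025). Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330.
- J. P. Bailey and G. Piliouras (2018). Multiplicative weights update in zero-sum games. *EC*.
- N. Cesa-Bianchi, P. Gaillard, G. Lugosi and G. Stoltz (2012). Mirror descent meets fixed share (and feels no regret). arXiv:1202.3323.
- Ú. Hébert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
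- M. Herbster and M. K. Warmuth (1998). Tracking the best expert. *Machine Learning* 32.
- L. Hu, K. Tian and C. Yang (2026). Optimal recalibration of an online predictor. arXiv:2607.19689.
- J. N. Kaur, I. Gibbs and M. I. Jordan (2026). Locally adaptive multi-objective learning. arXiv:2602.14952.
- M. P. Kim, A. Ghorbani and J. Zou (2019). Multiaccuracy: black-box post-processing for fairness in classification. *AIES*.
- T. G. Kurtz (1992). Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*. Springer.
- B. W. Lee, N. Haghtalab, M. I. Jordan and R. J. Tibshirani (2026). Blackwell approachability and gradient equilibrium are equivalent. arXiv:2606.27315.
- D. Lee, G. Noarov, M. Pai and A. Roth (2022). Online minimax multiobjective optimization: multicalibeating and other applications. *NeurIPS*.
- V. Muthukumar, S. Phade and A. Sahai (2020). On the impossibility of convergence of mixed strategies with no regret learning. arXiv:2012.02125.
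- G. Noarov and A. Roth (2026). Defensive boosting for online probabilistic forecasting. arXiv:2608.13554.
- B. Widrow, J. M. McCool, M. G. Larimore and C. R. Johnson (1976). Stationary and nonstationary learning characteristics of the LMS adaptive filter. *Proceedings of the IEEE* 64.

## A Proofs

A prime denotes the next round. Rearranging (1) gives the identity
$$\log q_i'-\log q_i=\eta_t\ell_i-\log Z+\log(1-\gamma)+e_i,\qquad e_i:=-\log\Big(1-\frac{\gamma}{nq_i'}\Big)\ge\frac{\gamma}{nq_i'} .\tag{5}$$
For $|\theta|\le\eta_t\le1$ we have $e^\theta\le1+\theta+(1+\eta_t)\theta^2/2$. Hence
$$\log Z\le\eta_t\,q\cdot\ell+\tfrac12(1+\eta_t)\eta_t^2v .\tag{6}$$

### A.1 Proof of Lemma 1

Sum (5) over $I$. All weights are at least $\gamma/n$, so the left side sums to at most $\log(n/\gamma)$. For the same reason, shifting the time index gives $\sum_Ie_i\ge(\gamma/n)\sum_Iq_i^{-1}-1$. Apply (6) and $-\log(1-\gamma)\le\gamma+\gamma^2$, then divide by $\eta|I|$. ∎

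### A.2 Proof of Lemma 2

The weighted objective is $s[2(a-u)(y-p)-u^2]$.

If $p<\tilde p+a$, the worst label is $1$. The value is then $s[(1+a-p)^2-a^2-(1-\tilde p)^2]$, which strictly decreases in $p$ on this range. If $p>\tilde p+a$, the worst label is $0$. The value is then $s[(p-a)^2-a^2-\tilde p^2]$, which strictly increases. This identifies the minimizer.

If $a>u$ then $p=1$, and if $a<u$ then $p=0$. In both cases $(a-u)r\le0$, and the formula follows. ∎

### A.3 Proof of Theorem 1

Average Lemma 1 over the $2k$ multiaccuracy objectives. Their losses cancel in pairs. Their weights sum to at most one, so the mean of the reciprocals is at least $2k$. By Lemma 2,
$$\operatorname{avg}_I(su^2)\le\varepsilon_I-\frac{2k\gamma}{n\eta}=\frac{nA_I+\gamma}{n\eta}.$$
Lemma 1 for $i=0$, followed by Cauchy–Schwarz, gives
$$\operatorname{avg}_Ig+\varepsilon_I\ge\frac{\gamma}{n\eta}\operatorname{avg}_I\frac1s\ge\frac{\gamma}{\gamma+nA_I}\big(\operatorname{avg}_I|u|\big)^2 .$$
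The two lemmas also give $|\operatorname{avg}_I\phi_jr|\le\varepsilon_I$ for each $j$. Since $u=(y-\tilde p)-r$,
$$\operatorname{avg}_I|u|\ge\operatorname{avg}_I[(\beta\cdot\phi)u]\ge\operatorname{avg}_I[(\beta\cdot\phi)(y-\tilde p)]-\|\beta\|_1\varepsilon_I .\qquad∎$$

### A.4 Proof of Theorem 2

Put $L=\log(1/\eta)$ and $h=\eta_{t-1}$. The variables $q,h,z,W$ are independent of the current pair $(x,y)$. Call a quantity *negligible* if it is $O(\eta^c)$ for some $c>0$. Constants may depend on $P$, $C_0$ and any fixed auxiliary function.

With $D_j=q_{j+}+q_{j-}$, expanding (1) gives
$$\begin{aligned}
w_j'&=w_j+hD_j\phi_jr+O(\eta\|w\|+\eta^2),\\
s'&=s(1-hg)+\gamma/n+O\big(s(\eta|q\cdot\ell|+\eta^2)\big).
\end{aligned}\tag{7}$$
Since $\eta_t/h=1+O(\eta^2)$, it follows that
$$\begin{aligned}
W'&=W+\phi r+O(\xi),\qquad \xi:=\eta+\|w\|+\textstyle\sum_j|kD_j-1|,\\
z'&=z+h(\lambda_t-zg)+O\big((1+z)(\eta|q\cdot\ell|+\eta^2)\big).
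\end{aligned}\tag{8}$$
In particular, $|z'-z|\le C\eta(1+z)$.

Let $\rho(x)=\min(\mu(x),1-\mu(x))$, which is positive almost surely. By Assumption 1, the map $\beta\mapsto\mathbb E[\rho|\beta\cdot\phi|]$ is a norm. So for some $c_0>0$,
$$\mathbb E[\rho|\beta\cdot\phi|]\ge c_0\|\beta\|\qquad\text{for all }\beta.\tag{9}$$

**Lemma A.1.** We have $\langle su^2\rangle\le\langle|q\cdot\ell|\rangle=O(\eta)$. Moreover, $\langle s\rangle$ and $\langle\xi\rangle$ are negligible.

*Proof.* Sums over $i$ in this proof run over the $2k$ multiaccuracy objectives.

*Step 1: $w$ is small.* Let $U=-\frac1{2k}\sum_i\log q_i$ and $\bar e=\frac1{2k}\sum_ie_i$. By (5), (6) and Lemma 2,
$$U'-U=\log Z-\log(1-\gamma)-\bar e\le-\eta|q\cdot\ell|-\bar e+C\eta^2 .\tag{10}$$
Now $U\ge0$ and $U_1=\log n$. Summing (10) gives $\langle|q\cdot\ell|\rangle=O(\eta)$ and $\langle\bar e\rangle=O(\eta^2)$. Hence $\langle s|u|\rangle\le\langle su^2\rangle^{1/2}=O(\eta^{1/2})$.

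When $a\neq u$ the forecast is $0$ or $1$, so the conditional mean of $|r|$ is at least $\rho(x)$. Since $|w\cdot\phi|\le2s|u|+2s|a-u|$, inequality (9) gives
$$c_0\langle\|w\|\rangle\le2\langle s|u|\rangle+2\langle s|a-u||r|\rangle=O(\eta^{1/2}).$$

*Step 2: $s$ is small.* Choose $j$ with $b_j\ne0$ and let $\theta=\frac12\log(q_{j+}/q_{j-})$. Then $|\theta|\le CL$. Under (FS) this follows from $q_i\ge\gamma/n$. Under (H) it follows because (10) keeps $U$ bounded.

By (5), $\theta'-\theta=\eta_t\phi_jr+O(\bar e)$. Using (7) and $|g|\le2|u|$,
$$s'\theta'-s\theta=hs\phi_jr+O\big(\bar e+L(\eta s|u|+\eta|q\cdot\ell|+\eta^2)\big).$$
The left side averages to $O(L/T)$, so $\langle hs\phi_jr\rangle=O(L\eta^{3/2})$. By independence, this average equals $b_j\langle hs\rangle-\langle hs\phi_ju\rangle$. Therefore $\langle s\rangle=O(L\eta^{1/2})$.

*Step 3: the pairs have equal weight.* Let
$$m_j=\sqrt{q_{j+}q_{j-}},\qquad M=2\sum_jm_j,\qquad d_j=\tfrac12(e_{j+}+e_{j-}).$$
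Then
$$m_j'=(1-\gamma)m_je^{d_j}/Z,\qquad |m_j-q_{j\pm}|\le|w_j|,\qquad 0\le1-M\le s+\|w\|_1 .\tag{11}$$
Under (H) all the $m_j$ stay equal, and (11) finishes the proof. Assume (FS).

The potential $\Phi=U+\log(M/2k)$ starts at zero and is nonnegative by the AM–GM inequality. By (10) and (11), $\Phi'-\Phi=d-\bar e$, where
$$d:=-\log\sum_j\frac{2m_j'}{M'}e^{-d_j}\le\sum_j\frac{2m_j'}{M'}d_j\tag{12}$$
by Jensen's inequality. Thus $\langle\bar e\rangle\le\langle d\rangle$. We bound $d$ separately on and off the event $E=\{U'>\delta L\}$, where $\delta=1/(20k)$.

By AM–GM and (5), $e^{U'}\le\frac1{2k}\sum_i1/q_i'\le n\bar e/\gamma$. Markov's inequality gives $\langle\mathbf 1_E\rangle\le CL\eta^\delta$. Also,
$$(U'-\delta L)_+-(U-\delta L)_+\le(U'-U)\mathbf 1_E\le(C\eta^2-\bar e)\mathbf 1_E .$$
For small $\eta$ we have $U_1\le\delta L$, so the left side has a nonnegative sum. Hence $\langle\bar e\mathbf 1_E\rangle\le CL\eta^{2+\delta}$. Since $d\le k\bar e$, the ratio $\langle d\mathbf 1_E\rangle/\gamma$ is negligible.

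Off $E$, every $q_i'$ is at least $\eta^{1/10}$. By (5) and (11),
$$e_i\le\frac{\gamma}{nq_i'}(1+\gamma\eta^{-1/10}),\qquad \frac{m_j'}{q_{j\pm}'}\le1+\eta^{-1/10}|w_j'|,\qquad \frac1{M'}\le1+\eta^{-1/10}(s'+\|w'\|_1).$$
Substituting into (12) gives
$$d\le\frac{2k\gamma}{n}\Big(1+C\eta^{-1/5}(s'+\|w'\|_1+\gamma)\Big).$$
By Steps 1 and 2, the relative error has negligible average.

Combining the two cases with $\bar e\ge\frac{\gamma}{2kn}\sum_i1/q_i'$ shows that $\langle\sum_i1/q_i'\rangle$ is at most $4k^2$ plus a negligible term. Finally, because $\sum_iq_i'\le1$,
$$\sum_i(1-2kq_i')^2\le\sum_i\frac{(1-2kq_i')^2}{q_i'}\le\sum_i\frac1{q_i'}-4k^2 .$$
So each $\langle|kD_j-1|\rangle$ is negligible. ∎

We next record a drift bound. If $|W\cdot\phi|>z$, then $p=\mathbf 1\{W\cdot\phi>0\}$, and $(W\cdot\phi)r$ has conditional mean at most $-\rho|W\cdot\phi|$. Otherwise $(W\cdot\phi)r\le2z-\rho|W\cdot\phi|$. Let $H_K(W)=\sqrt{K^2+\|W\|^2}$. Concavity of the square root and (9) give
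$$\mathbb E\big[H_K(W+\phi r)-H_K(W)\mid W,z\big]\le-\frac{c_0\|W\|}{H_K(W)}+\frac{2z+k/2}{K}.\tag{13}$$
This holds both for the algorithm and in any equilibrium.

Conditions 1–3 of Definition 2 are preserved under weak limits, jointly with $z$. Only the conditional independence needs comment. For bounded continuous $f$, approximate $\mathbb E[f(y)\mid x]$ in $L^1(P)$ by continuous functions. The approximation is uniform along the sequence because the law of $(x,y)$ is fixed.

**Lemma A.2.** Let $\chi:[0,\infty)\to[0,1]$ be either identically one or Lipschitz with compact support. Suppose $\langle\chi(z)\rangle\ge L^{-2}$ along a sequence of runs. Then the laws of $(z,W,x,y,p)$ reweighted by $\chi(z)/\langle\chi(z)\rangle$ are tight, and every limit point is a mixture of equilibria.

*Proof.* For $K\ge1$ let $\chi_K(z)=\min(z/K,1)$, which changes by $O(\eta)$ per round. Choose $j$ with $b_j\neq0$. Telescoping $\chi_K(z)w_j$ with (7) and Lemma A.1 shows that $\langle(h/\eta)\chi_K\phi_jr\rangle$ is negligible. Since $\langle zu^2\rangle=O(1)$,
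$$|b_j|\langle\chi_K\rangle\le C\langle\chi_K|u|\rangle+o(1)\le CK^{-1/2}+o(1),$$
with $C$ independent of $K$. So $z$ is tight without reweighting.

Now let $\chi$ have compact support, and telescope $\chi(z)H_K(W)$. This quantity is nonnegative and starts at no more than $K$. The change in $\chi$ contributes $O(\eta K+\|w'\|)$ per round. By (8) and (13),
$$\Big\langle\chi\,\frac{\|W\|}{H_K(W)}\Big\rangle\le\frac{C}{K}\langle\chi\rangle+\text{negligible},$$
with $C$ independent of $K$. So $W$ is tight under the reweighted law. Taking $\chi=1$ on a long initial interval and using the tightness of $z$ handles the case $\chi\equiv1$.

Finally, let $F$ be Lipschitz with compact support, and telescope $\chi(z)F(z,W)$. By (8), $\langle\chi(z)[F(z,W+\phi r)-F(z,W)]\rangle$ is negligible. In any limit, $(z,W+\phi r)$ therefore has the law of $(z,W)$. The independence conditions hold before the limit with $(z,W)$ in place of $W$, and condition 2 holds by Lemma 2. Conditioning on $z$ completes the proof. ∎

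**Lemma A.3.** Let $\omega$ be smooth, zero near $0$ and constant near infinity. Then
$$\langle\omega(z)(g-\lambda_t/z)\rangle=O(\eta L)\qquad\text{and}\qquad\Gamma\ge\langle\lambda_t/z\rangle-O(\eta L).$$

*Proof.* We have $|\eta_t^{-1}-\eta_{t-1}^{-1}|\le C\eta$. Suppose $|X_t|\le CL$ and $|I|\ge1/(C_0\eta^2)$. Summation by parts then shows that $(X'-X)/h$ and $(X'-X)/\eta_t$ both have average $O(\eta L)$ over $I$.

Let $\Psi(z)=\int_0^z\omega(\zeta)\,d\zeta/\zeta$. Its first two derivatives are $O((1+z)^{-1})$ and $O((1+z)^{-2})$. Also $|\Psi(z_t)|\le CL$, since $z_t\le2k/\eta$. By (8),
$$\frac{\Psi(z')-\Psi(z)}h=\omega(z)\Big(\frac{\lambda_t}z-g\Big)+O(|q\cdot\ell|+\eta).$$
Averaging and applying Lemma A.1 proves the first claim.

Under (FS), take $X=\log q_i$ and use (5) and (6). On every data sequence this gives
$$\operatorname{avg}_I(\ell_i+e_i/\eta_t)\le C\eta L\qquad\text{whenever }|I|\ge1/(C_0\eta^2).\tag{14}$$
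Under (H), the same bound holds for $I=[T]$ because $q_i^{(1)}=1/n$ and $q_i\le1$.

Take $i=0$ and $I=[T]$, and note that $e_0/\eta_t\ge\lambda_{t+1}/z_{t+1}$. Since $\lambda_t/z_t\le1/\eta$, shifting the time index costs $O(\eta)$. This proves the second claim. ∎

To finish the proof of Theorem 2, apply Lemma A.2 with $\chi\equiv1$. Lemma A.3, for all $\omega$ compactly supported in $(0,\infty)$, gives $\mathbb E[g\mid z]=\lambda/z$ on $\{z>0\}$ in the limit. If $\lambda>0$, then $\lambda_t$ is bounded below. The second claim of Lemma A.3 then bounds $\langle1/z\rangle$, which excludes mass at zero. ∎

### A.5 Proof of Theorem 3

**Lemma A.4.** Every $z$-equilibrium satisfies $\mathbb E\|W\|\le C(1+z)$ and $\mathbb E[\phi r]=0$. If $z>0$, its gain is at least $G-k/z$.

*Proof.* If $F(W+\phi r)-F(W)$ is integrable, its mean is zero. To see this, truncate $F$ and use condition 3 with dominated convergence.

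Taking $F=H_K$ and using (13) gives $c_0\mathbb E[K\|W\|/H_K(W)]\le2z+k/2$. Letting $K\to\infty$ proves the moment bound. Taking $F=W_j$ and then $F=\|W\|^2$ gives
$$\mathbb E[\phi r]=0,\qquad -2\mathbb E[(W\cdot\phi)r]=\mathbb E[\|\phi\|^2r^2]\le k .$$
For $z>0$ put $a=W\cdot\phi/z$. Since $(a-u)r\le0$, we get $2\mathbb E[ur]\ge-k/z$. If $\beta$ is the best linear correction, then
$$R_{\rm base}-G=\mathbb E(r+u-\beta\cdot\phi)^2\ge\mathbb Er^2+2\mathbb E[ur]\ge\mathbb Er^2-k/z .\qquad∎$$

**Lemma A.5.** Suppose that for some $z_0>0$, every $z$-equilibrium with $z\le z_0$ has strictly negative gain. Let $\omega:[0,\infty)\to[0,1]$ be smooth, zero on $[0,z_0/2]$ and one on $[z_0,\infty)$. Then for small $\eta$,
$$\langle1-\omega(z)\rangle<L^{-2}\qquad\text{and}\qquad\Gamma=\langle\omega(z)\lambda_t/z\rangle+O(L^{-2}).$$

*Proof.* Let $\chi=1-\omega$. Subtracting the two claims of Lemma A.3 gives $\langle\chi g\rangle\ge-O(\eta L)$.

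Suppose $\langle\chi\rangle\ge L^{-2}$ along a subsequence. Lemma A.2 then yields a mixture of equilibria with $z\le z_0$ whose mean gain is nonnegative. This is a contradiction. So eventually $|\langle\chi g\rangle|\le\langle\chi\rangle<L^{-2}$, and Lemma A.3 evaluates $\langle\omega g\rangle$. ∎

*Part (a).* By Theorem 2 and Lemma A.4, almost every limiting component with $z>0$ satisfies $\lambda/z\ge G-k/z$. So every limit is supported on $z\le(\lambda+k)/G$. Under (FS) we have $\lambda_t\le C\bar\lambda$ and $\bar\lambda\ge c/L$. The second claim of Lemma A.3 now gives the result.

*Part (b).* We first show that $p\in\{0,1\}$ almost surely in any $0$-equilibrium.

Suppose $y$ is atomless given $x$, and fix $\beta\neq0$. On the event $\phi\cdot\beta\ne0$, the variable $(W+\phi r)\cdot\beta$ is almost surely nonzero. Stationarity and independence give
$$\mathbb P(W\cdot\beta=0)=\mathbb P(W\cdot\beta=0)\,\mathbb P(\phi\cdot\beta=0).$$
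The last factor is less than one because $\Sigma$ is nonsingular. Hence $\mathbb P(W\cdot\beta=0)=0$. By Fubini's theorem, $W\cdot\phi\ne0$ almost surely, and so $p\in\{0,1\}$.

Suppose instead that the groups form a partition and $y$ is binary. If $W_j\notin\mathbb Z$, then $W_j+\phi_jr\notin\mathbb Z$. By stationarity, these two events coincide almost surely. A forecast $p\in(0,1)$ in group $j$ requires $W_j=0$ and makes $W_j+\phi_jr\notin\mathbb Z$. It therefore has probability zero.

In both cases, Lemma A.4 shows that the risk of a $0$-equilibrium is at least $R_{\rm ext}$, so its gain is negative. The same holds for all sufficiently small $z$. Otherwise there would be equilibria with $z\to0$ and nonnegative gain. They would be tight by Lemma A.4, and a limit point would be a $0$-equilibrium with nonnegative gain.

Lemma A.5 now gives $|\Gamma|\le2\bar\lambda/z_0+O(L^{-2})$. Together with part (a), this proves the claim. ∎

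### A.6 Proof of Theorem 4

Take a $z$-equilibrium and condition on group $j$. Let $\tilde p_j$ be its baseline value and $\sigma_j^2$ its label variance, and put $B=z\tilde p_j+W_j$.

The other groups leave $W_j$ unchanged, and the group is independent of $W$. So $B'=B+y-p$ has the law of $B$ under this conditioning. Also $y$ is independent of $(B,p)$, and $\mathbb Ep=\mathbb Ey$ by Lemma A.4. Condition 2 says that $p=0$ if $B<0$, that $p=1$ if $B>z$, and that $B=zp$ otherwise.

Checking these three cases shows that the interval $J=[\min(0,z-1),\max(1,z)]$ is invariant. Outside $J$, the distance to $J$ never increases, and it decreases with positive probability. Stationarity forces $B\in J$ almost surely.

*Case $z\ge1$.* Here $B=zp$, so $(1-1/z)p+y/z$ has the law of $p$. Equating variances gives $\operatorname{Var}p=\sigma_j^2/(2z-1)$.

*Case $z<1$.* Let $\zeta=(p-B)/(1-z)$, which lies in $[0,1]$. Choose $p'$ so that $(B',p')$ has the law of $(B,p)$, and define $\zeta'$ from it in the same way. Then
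$$y+(1-z)\zeta'=p'+(1-z)\zeta .\tag{15}$$
We claim that $y$ and $\zeta'$ both lie between $p'$ and $\zeta$. If $p'=0$, this follows from (15) and nonnegativity. The case $p'=1$ is symmetric. Otherwise $\zeta'=p'$ and $y=zp'+(1-z)\zeta$.

Bound the square function by its chord between $p'$ and $\zeta$, and use (15). This gives
$$y^2+(1-z)\zeta'^2\le p'^2+(1-z)\zeta^2 .$$
Taking expectations yields $\mathbb Ep^2\ge\mathbb Ey^2$, so $\operatorname{Var}p\ge\sigma_j^2$.

Now average over the groups and use $R_{\rm base}=\sigma^2+G$. The gain equals $G-\sigma^2/(2z-1)$ when $z\ge1$. It is at most $G-\sigma^2<0$ when $z\le1$.

Lemma A.5 therefore applies with $z_0=1$ and excludes limiting mass at $z=0$. By Theorem 2, almost every limiting component has gain $\lambda/z\ge0$. It must then have $z>1$ and solve (3). On $[1,\infty)$, the right side of (3) decreases strictly from $\sigma^2+\lambda$ to zero, so the root is unique. Hence $z_t\to z_*$ in probability.

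Under (FS), Lemma A.5 gives $\Gamma=(1+o(1))\bar\lambda/z_*$. Since $v=\sum_jD_j\phi_j^2r^2+sg^2$, Lemma A.1 gives
$$kV=\langle r^2\rangle+o(1)\longrightarrow\frac{2z_*\sigma^2}{2z_*-1}.$$
Thus (3) reads $Gz_*=kV/2+\bar\lambda+o(1)$, which yields (4). ∎

### A.7 Proof of Corollary 1

Choose $j$ with $b_j\ne0$, and put
$$\nu=\min_{i\le k}\mathbb E[\phi_i^2\operatorname{Var}(y\mid x)]>0,\qquad v_*=\nu|b_j|/8 .$$
Let $\hat V_t$ be the mean of $v_{t-\tau+1},\dots,v_t$, and let $\eta=\sqrt{\Lambda/\tau}$. Consider the truncated rule
$$\eta_t=\eta\big/\sqrt{\max(\hat V_t,v_*)} .$$
Since $|\hat V_t-\hat V_{t-1}|\le1/\tau$, this rule satisfies (FS) with $\lambda=0$ and some $C_0\ge2$. We show that with high probability the truncation is never active.

For $t\le\tau/2$, the initialization gives $\hat V_t\ge1/2$. For larger $t$, let $I$ consist of the last $\lceil\tau/2\rceil$ rounds. Hoeffding's inequality and (14) give $\operatorname{avg}_I|u|\ge|b_j|/2$ for large $\tau$, except with probability $O(e^{-c\tau})$.

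The bounds $2s|u|\le1-s$ and $|u|\le1$ imply $1-s\ge2|u|/3$. Hence $\operatorname{avg}_I(1-s)\ge|b_j|/3$. Given the past, $v_t$ has mean at least $(1-s_t)\nu$. By Azuma's inequality, $\operatorname{avg}_Iv\ge\nu|b_j|/4$, except with probability $O(e^{-c\tau})$. In that case $\hat V_t\ge v_*$.

By a union bound, the truncated run coincides with the run of (2) except with probability $O(Te^{-c\tau})$. Their gains therefore differ by $o(1/\log\tau)$. Theorem 3 applied to the truncated run proves the first claim.

When the truncation is inactive, $\lambda_t=k\hat V_{t-1}/(n\Lambda)$. If $T/\tau\to\infty$, averaging over $t$ gives $\bar\lambda=k(V+o(1))/(n\Lambda)$. In the setting of Theorem 4, $V$ has a positive limit, so substituting into (4) proves the second claim. ∎
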